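# Predictive control with inexactly trained terminal costs: worst-case bounds and a fourth-power law for smooth controllable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The terminal cost of a predictive controller can be trained offline by value iteration, started from a stabilizing controller. This work studies the closed loop when each training error is only known to be at most a fraction $c<1$ of the state cost, so that the trained cost may even be discontinuous. Under local cost controllability, an explicit stabilizing horizon and a performance bound are derived. On small level sets the horizon condition is sharp, and so is the performance bound when training starts from the optimal cost.

The main result concerns problems that are twice continuously differentiable near the origin, with positive definite cost Hessian and controllable linearization. Let $\lambda$ be the spectral radius of the linearization under its linear quadratic regulator. With horizon $N$, the closed-loop cost exceeds the optimum by $O(r^{4N})$ for every $r>\lambda$, near the origin and at every initial state with a quadratic growth property. The bound of Beckenbach and Streif decays no faster than $\lambda^{2N}$. For each such problem, admissible training errors produce a relative excess of order $c\lambda^{4N}$. The growth property holds at all states of finite cost in convex problems. Under global smoothness, convex input constraints and an invertibility condition, it holds at almost every state of finite cost whose optimal trajectories avoid the boundary of the state constraints.

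## I. Introduction

A predictive controller replaces an infinite-horizon optimal control problem by a sequence of constrained problems of length $N$. A terminal cost accounts for the discarded tail. Its quality determines how large $N$ must be for stability, and how quickly the closed-loop cost approaches the optimum as $N$ grows.

For nonlinear systems, both questions are usually treated by bounding the optimal cost by $\gamma$ times the stage cost [4], [5]. This approach covers finite-tail costs [6] and general approximate Lyapunov functions, for which [7] gives a tight analysis of the one-step decrease. The suboptimality bounds of [6], [7] decay like $(1-1/\gamma)^N$.

Approximate dynamic programming supplies terminal costs from data. Heydari [3] analyzed value iteration with errors bounded by a fraction $c$ of the state cost. Beckenbach and Streif [1] used the resulting approximant as a terminal cost; see also the follow-up [2]. Their main result [1, Props. 2 and 3] gives stability on a level set and a suboptimality bound with the same type of decay. For smooth problems one has $1-1/\gamma\ge\lambda^2$, where $\lambda$ is the spectral radius of the optimally controlled linearization. Bounds of this type therefore cannot decay faster than $\lambda^{2N}$.

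Faster rates are known for smooth terminal costs. In unconstrained linear quadratic control with a quadratic terminal cost, the loss is quadratic in the value error [9], [10], in line with the Newton interpretation of [8]. Kunisch and Pfeiffer [11] obtain corresponding rates for a class of continuous-time nonlinear systems, with polynomial penalties and small initial states. Regret bounds for nonlinear systems also follow from decaying sensitivity along the optimal trajectory [12]. The error bound of [1], [3], however, says nothing about derivatives of the trained cost.

This work shows that no such information is needed when the problem is smooth near the origin, with positive definite cost Hessian and controllable linearization. The prediction itself turns a bound on the values of the training error into a Lipschitz bound. This gives the exact local exponent $\lambda^4$, and the upper bound extends to distant initial states of constrained, nonconvex problems under a growth condition.

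Section II introduces the setting. Section III first sharpens the result of [1] without smoothness, and then states the fourth-power law and conditions for growth. Section IV applies the results to the example of [1]. The main proofs are in the appendix.

## II. Problem Setup and Preliminaries

Consider the system

$$x(k+1)=f(x(k),u(k)):=f_a(x(k))+g_a(x(k))u(k),\tag{1}$$

with $f_a,g_a$ continuous on $\mathbb X$ and $f_a(0)=0$. The constraint sets $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ are compact and contain the origin in their interiors. The stage cost is $l(x,u)=Q(x)+u^\top Ru$, with $Q$ continuous and positive definite and $R\succ0$. An input sequence is admissible if it respects both constraints. Its infinite-horizon cost from $x$ is $J(x,u)$, and $V(x)\in[0,\infty]$ is the infimum of this cost.

For lower semicontinuous (lsc) $W:\mathbb X\to[0,\infty]$, let

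$$(TW)(x):=\min\{l(x,u)+W(f(x,u)):\ u\in\mathbb U,\ f(x,u)\in\mathbb X\},\tag{2}$$

with $\min\emptyset=\infty$. The operator $T$ is monotone and, by compactness, preserves lower semicontinuity. Likewise, $V$ is lsc, is attained where finite, and satisfies $V=TV$. Following minimizers in (2) shows that $TW\le W$ implies $V\le W$.

The predictive controller with terminal cost $\hat V$ solves

$$\mathcal V_N(x):=\min_{u\text{ admissible}}\ \sum_{k=0}^{N-1}l(x(k),u(k))+\hat V(x(N))=(T^N\hat V)(x)\tag{3}$$

and applies the first input. Its closed-loop cost is denoted by $J_N(x)$. All results hold for every choice of minimizers.

### A. Approximate Dynamic Programming

Training takes place on a set $\Omega\subset\mathbb X$. It starts from a function $V_0$, typically the cost of a known admissible controller $\mu_{-1}$, extended by $\infty$ where that controller is unavailable.

**Assumption 1.** The function $V_0:\mathbb X\to[0,\infty]$ is lsc and $TV_0\le V_0$. There are $\delta>0$ and $\gamma>1$ such that $Q(x)<\delta$ implies $x\in\Omega$ and $V_0(x)\le\gamma Q(x)$.

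Put $\rho:=1-1/\gamma$ and $V_i:=T^iV_0$, so that $V\le V_{i+1}\le V_i$. Fix $\theta\in[0,\gamma-1]$ with $V_0\le(1+\theta)V$ on $\{Q<\delta\}$. Since $Q\le V$, the choice $\theta=\gamma-1$ is always possible.

**Assumption 2.** The approximants $\hat V_i:\mathbb X\to[0,\infty]$, $0\le i\le I$, are lsc. For some $c\in[0,1)$,

$$\hat V_{i+1}=T\hat V_i+\varepsilon_i,\quad|\varepsilon_i|\le cQ\quad\text{on }\Omega,\qquad\hat V_i\ge(1-c)\delta\quad\text{on }\mathbb X\setminus\Omega.\tag{4}$$

Moreover, the following holds for $i=0$:

$$\hat V_i\ge(1-c)\min\{V_i,\delta\}\ \text{ on }\mathbb X,\qquad\hat V_i\le(1+c)V_i\ \text{ on }\{V_i<\delta\}.\tag{5}$$

The terminal cost in (3) is $\hat V:=\hat V_I$.

*Remark 1.* In the notation of [1], $\gamma=\gamma_0$ and $\delta=d/(2\gamma_0)$. The exponential controllability assumption of [1] and its condition $g_a(0)=0$ are not needed. The approximate evaluation of $\mu_{-1}$ in [1] yields (5) for $i=0$ if $\hat V_0$ is continuous and zero at the origin: sum the evaluation equation along the trajectory for as long as it stays in $\Omega$.

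Two conventions differ from [1]. First, the minimizations evaluate $\hat V_i$ outside $\Omega$, so (4) imposes a floor there, which clipping enforces. Second, (4) keeps the constraints during training. Remark 2 covers unconstrained training.

The next result is a localized form of the bounds in [3].

**Proposition 1.** *Under Assumptions 1 and 2, (5) holds for all $i\le I$.*

*Proof.* Suppose (5) holds for $i$. Outside $\Omega$, the lower bound for $i+1$ is part of (4). On $\Omega$, since $Q\le l$,

$$\hat V_{i+1}(x)\ge(1-c)\min_u\big[l(x,u)+\min\{V_i(f(x,u)),\delta\}\big]\ge(1-c)\min\{V_{i+1}(x),\delta\}.$$

If $V_{i+1}(x)<\delta$, then $x\in\Omega$, and a minimizer $u$ of $(TV_i)(x)$ has $V_i(f(x,u))<\delta$. Using this $u$ in (4) gives $\hat V_{i+1}(x)\le(1+c)V_{i+1}(x)$. ∎

*Remark 2.* The upper bounds below use only Proposition 1 about the training. It remains true when (4) minimizes over all $u\in\mathbb R^m$, provided the floor holds on $\mathbb R^n\setminus\Omega$ and $u^\top Ru<\delta$ implies $u\in\mathbb U$. Every inadmissible move then contributes at least $(1-c)\delta$.

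### B. Preliminary Local Analysis

For $w\in[0,\infty]$ define

$$\psi(w):=\min\{w/\gamma,\delta\},\qquad\phi(w):=w-\psi(w)=\max\{\rho w,\,w-\delta\}.\tag{6}$$

Both functions are nondecreasing and 1-Lipschitz. The iterates $\phi^j$ are convex and tend to zero at every finite $w$. Distinguishing whether $Q(x)<\delta$, as in [6], Assumption 1 gives

$$Q(x)\ge\psi(W(x))\quad\text{for all }x\in\mathbb X\text{ and all }W\le V_0.\tag{7}$$

Let $h_0(w):=(1-c)\min\{w,\delta\}$ and $h_{j+1}:=\psi+h_j\circ\phi$. By induction, each $h_j$ is nondecreasing and 1-Lipschitz, and

$$h_j(w)=w-c\,\phi^j(w)\quad\text{if }\phi^j(w)\le\delta.\tag{8}$$

**Proposition 2.** *Under Assumptions 1 and 2, for all $j\ge0$:*

*i) $\mathcal V_j\ge h_j(V_{I+j})$ on $\mathbb X$;*

*ii) $\mathcal V_j\le V_{I+j}+c\,\phi^j(V_{I+j})$ wherever $\phi^j(V_{I+j})<\delta$;*

*iii) $V_j\le V+\theta\,\phi^j(V)$ wherever $\phi^j(V)<\delta$.*

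*Proof.* For $j=0$ these are (5) and the definition of $\theta$. Assume them for $j$, and let $w=V_{I+j+1}(x)$.

For i), take any admissible $u$ and let $w'=V_{I+j}(f(x,u))$. By (7), $t:=l(x,u)-\psi(w)\ge0$. Also $w'\ge w-l(x,u)=\phi(w)-t$. Hence

$$l(x,u)+h_j(w')\ge\psi(w)+h_j(\phi(w))=h_{j+1}(w).$$

For ii), take $u$ with $l(x,u)+w'=w$. Then $w'\le\phi(w)$ by (7), so $\phi^j(w')\le\phi^{j+1}(w)<\delta$. Therefore $\mathcal V_{j+1}(x)\le w+c\,\phi^{j+1}(w)$. The same argument applied to $V=TV$ proves iii). ∎

Two consequences will be used. By i) and (8),

$$\mathcal V_j\ge\min\{V,b\}-\phi^j(b)\quad\text{whenever }\phi^j(b)\le\delta.\tag{9}$$

Next, define the total training error $\eta:=c+2\theta\rho^I<2\gamma$, and put $\eta_j:=\eta\rho^j$. On $\{V<\delta/\gamma\}$ one has $V_0<\delta$, so ii) and iii) give $\mathcal V_j\le(1+c\rho^j)(1+\theta\rho^{I+j})V$ there. Together with i), this yields

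$$\mathcal V_j\ge(1-\eta_j)\min\{V,\delta\}\ \text{ on }\mathbb X,\qquad|\mathcal V_j-V|\le\eta_jV\ \text{ on }\{V<\delta/\gamma\}.\tag{10}$$

## III. Stability and Performance Analysis

Let $\mathbb X_\beta:=\{x\in\mathbb X:V_{I+N}(x)\le\beta\}$. The first result requires no smoothness.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\beta>0$ and $N\ge1$ satisfy*

$$\phi^{N-1}(\beta)<\delta,\qquad\alpha:=1-c\,\frac{\phi^{N-1}(\beta)+\phi^N(\beta)}{\psi(\beta)}>0.\tag{11}$$

*Then $\mathbb X_\beta$ contains $\{\mathcal V_N\le\beta-c\,\phi^N(\beta)\}$ and is forward invariant. On $\mathbb X_\beta$, problem (3) is feasible, the origin is asymptotically stable, and*

$$J_N\le\frac{1-c\rho^{N-1}}{\alpha}\Big(1+\theta\,\frac{\phi^{I+N}(\beta)}{\beta}\Big)V.\tag{12}$$

For $\beta<\delta$, the condition and the bound reduce to

$$c(2\gamma-1)\rho^{N-1}<1,\qquad J_N\le\frac{(1-c\rho^{N-1})(1+\theta\rho^{I+N})}{1-c(2\gamma-1)\rho^{N-1}}\,V.\tag{13}$$

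For arbitrary $\beta$, let $N':=\max\{0,\lceil\beta/\delta-\gamma\rceil\}$. The conditions (11) become stricter as $\beta$ grows. Evaluating them at $(\gamma+N')\delta\ge\beta$ shows that it suffices to take

$$N>1+N'+\frac{\ln\max\{\gamma,\ c(2\gamma-1)\}}{\ln\gamma-\ln(\gamma-1)}.\tag{14}$$

**Proposition 3.** *Fix $\gamma>1$, $c\in(0,1)$, $\delta,\beta>0$, $N\ge1$ and $I\ge2$. Consider all problems and training runs that satisfy Assumptions 1 and 2 with $\theta=0$.*

*i) If $\alpha<0$, one of them has a nonzero closed-loop equilibrium in $\mathbb X_\beta$.*

*ii) If $\alpha>0$ and $\beta<\delta$, the supremum of $J_N/V$ over these problems and over $\mathbb X_\beta\setminus\{0\}$ equals the factor in (13).*

*Remark 3.* The horizon in [1] involves $\gamma_{\mathcal V}=C(\frac1{1-\sigma}+2\gamma)$, where $C\ge1$ and $\sigma\in(0,1)$ are exponential controllability constants. For $2c\gamma\ge1$, that horizon is at least $2C\gamma\ln(8c\gamma^2)$, whereas (13) holds once $N>1+\gamma\ln(2c\gamma)$. Unlike the performance factor in [1], the one in (12) tends to one at fixed $N$ as $c\to0$ and $I\to\infty$. Under global assumptions and without state constraints, a horizon of the same order as in (13) also follows from [7, Thm. 7] and the bounds of [3].

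By Proposition 3, the rate $\rho^N$ cannot be improved over the whole class. It can be improved under the following local condition, which does not involve the approximants.

**Assumption 3.** The functions $f_a,g_a,Q$ are $C^2$ near the origin, $Q_0:=\frac12\nabla^2Q(0)\succ0$, and $(A,B):=(f_a'(0),g_a(0))$ is controllable.

Let $P$ be the stabilizing solution of the Riccati equation for $(A,B,Q_0,R)$, and put

$$H:=R+B^\top PB,\qquad F:=-H^{-1}B^\top PA,\qquad\bar A:=A+BF.$$

Let $\lambda<1$ be the spectral radius of $\bar A$. Since $\nabla^2V(0)=2P$ (Lemma 1 in the appendix), Assumption 1 gives $P\preceq\gamma Q_0$. Thus $\bar A^\top P\bar A\preceq P-Q_0\preceq\rho P$, and so $\lambda^2\le\rho$.

A state $x$ with $V(x)<\infty$ is called *regular* if there are an optimal trajectory $x^*(\cdot)$ from $x$ and constants $C_M$, $M\in\mathbb N$, such that

$$\|x(M)-x^*(M)\|^2\le C_M\big(J(x,u)-V(x)\big)\tag{15}$$

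for all $M$ and all admissible $u$ with trajectory $x(\cdot)$. This is the quadratic growth property announced above.

**Theorem 2.** *Let Assumptions 1–3 hold, $r\in(\lambda,1)$ and $\beta>0$. There are a neighborhood $\mathcal N$ of the origin and constants $K,N_0$ such that, for all $N\ge N_0$:*

*i) $J_N\le(1+K\eta\,r^{4N})V$ on $\mathcal N$;*

*ii) $J_N(x)\le(1+K(x)\,\eta\,r^{4N})V(x)$ at every regular $x$ with $V(x)\le\beta$, where $K(x)$ depends on $x$ only through the constants in (15);*

*iii) $J_N\le(1+K\eta\,r^{2N})V$ on all of $\{V\le\beta\}$.*

*None of $\mathcal N,K,K(x),N_0$ depends on $N$, $c$, $I$ or the approximants. Conversely:*

*iv) If $\lambda>0$, there is $k_0>0$ with the following property. For every $c\in(0,1)$ and $N\ge1$ there are states $x\ne0$ arbitrarily close to the origin, each with a training run satisfying Assumption 2 with $V_0=V$, such that*

$$J_N(x)\ge(1+k_0\,c\,\lambda^{4N})V(x).$$

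In iv) one may take $\theta=0$, so that $\eta=c$. Hence both the exponent $\lambda^4$ and the linear dependence on $c$ are exact, for each individual system with $\lambda>0$.

Regularity is automatic in convex problems. In nonconvex problems it is typical if the costate equation can be solved forward in time.

**Assumption 4.** The functions $f_a,g_a,Q$ are $C^2$ on a neighborhood of $\mathbb X$, and $\mathbb U$ is convex. Let

$$\nu(x,p):=\arg\min_{u\in\mathbb U}\{u^\top Ru+p^\top g_a(x)u\},\qquad\Theta(x,p):=(\partial_xf)(x,\nu(x,p))^\top p.$$

For every bounded subset of $\mathbb R^n$ there is $K$ with $\|p-p'\|\le K\|\Theta(x,p)-\Theta(x,p')\|$ for all $p,p'$ in that subset and all $x\in\mathbb X$.

The last condition holds, in particular, if $g_a$ is constant and $f_a'$ is invertible on $\mathbb X$.

**Proposition 4.** *i) If $f$ is linear and $\mathbb X,\mathbb U,Q$ are convex, every $x$ with $V(x)<\infty$ is regular, with constants independent of $x$.*

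*ii) Let Assumptions 1, 3 and 4 hold. Let $\mathcal O$ be the set of states with $V<\infty$ whose optimal trajectories all lie in the interior of $\mathbb X$. Then Lebesgue-almost every $x\in\mathcal O$ is regular.*

Input constraints may be active in ii). The exceptional set does not depend on the training errors. The next result shows that two restrictions in Theorem 2 cannot be removed.

**Proposition 5.** *Let $c\in(0,1)$. In each of the following cases there is a problem with $\lambda>0$ on which, for all large $N$, a training run with $\eta=c$ gives $J_N/V-1\ge k_0c\lambda^{2N}$ at some state, with $k_0>0$ independent of $N$.*

*i) Assumptions 1–3 hold and the states lie in a fixed level set of $V$.*

*ii) Assumptions 1–3 hold with controllability weakened to stabilizability, and the states lie arbitrarily close to the origin.*

These results suggest the following tuning procedure.

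1. Determine $\gamma$ and $\delta$ from $V_0$ and $\Omega$.
2. Train until $\theta\rho^I$ is of the order of the error margin $c$.
3. Select $\beta$ and take $N$ according to (11) or (14).
4. Increase $N$ for accuracy. Under Assumption 3 and at regular states, each decimal digit asymptotically requires at most $\ln10/(4\ln(1/\lambda))$ further steps.

## IV. Case Study

The orbital rendezvous problem of [1] has position $\xi\in\mathbb R^2$, velocity $\zeta\in\mathbb R^2$ and dynamics

$$\xi^+=\xi+\Delta t\,\zeta,\qquad\zeta^+=\zeta+\Delta t\big(2\Sigma\zeta+(1-\|z\|^{-3})z+u\big).$$

Here $z=\xi+(1,0)^\top$, $\Sigma$ is a rotation by a right angle, and $\Delta t=0.05$. The constraints are $\mathbb X=[-0.5,0.5]^4$ and $\mathbb U=[-2,2]^2$, and $l=5\|x\|^2+\|u\|^2$.

Both velocities are directly actuated, so Assumption 3 holds. For Assumption 4, note that $g_a$ is constant. The Jacobian $S$ of $(1-\|z\|^{-3})z$ is symmetric with eigenvalues $1-\|z\|^{-3}$ and $1+2\|z\|^{-3}$. Since $\|z\|\ge1/2$ on $\mathbb X$, it satisfies $\|S\|\le17$. A Schur complement gives

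$$\det f_a'=\det(\mathrm{Id}+2\Delta t\,\Sigma-\Delta t^2S)\ne0,$$

because $2\Delta t+17\Delta t^2<1$. For every training run satisfying Assumptions 1 and 2, the fourth-power law therefore holds near the origin and almost everywhere on $\mathcal O$.

For the linear quadratic regulator, [1] reports the sampled constants $(C,\sigma)=(9.3204,0.9125)$ in the estimate $l(x(k),u(k))\le C\sigma^kQ(x(0))$. Suppose they are valid for all $k$. Letting $x(0)\to0$ then gives $\lambda^2\le\sigma$, so $\lambda^4<0.833$. The bound of [1] contracts per step by a factor no smaller than $1-(1-\sigma)/C>0.9906$. Asymptotically, one more digit of guaranteed accuracy thus takes at most 13 prediction steps, compared with more than 240.

## V. Conclusion

For value iteration with errors proportional to the state cost, this work determined the worst-case local stabilizing horizon, up to the case of equality in (13). It also determined the worst-case local performance when training starts from the optimal cost. Under Assumption 3, the worst-case local suboptimality has the exact exponent $\lambda^4$, even for discontinuous terminal costs, and the upper bound extends to all regular initial states.

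The constants in Theorem 2 are not explicit, and (3) is assumed to be solved globally. Conditions for regularity in nonconvex problems with active state constraints remain to be found.

## Appendix

### A. Proof of Theorem 1

Write $W=V_{I+N}$ and $h=h_{N-1}$. The functions $\phi^j$ are convex, $\psi$ is concave, and all vanish at zero. Therefore

$$c\big(\phi^{N-1}(w)+\phi^N(w)\big)\le(1-\alpha)\psi(w)\quad\text{for }w\le\beta.$$

Let $x\in\mathbb X_\beta$ and $w=W(x)$. By Proposition 2 ii), $\mathcal V_N(x)\le w+c\,\phi^N(w)<\infty$. Let $u$ be the applied input and $x^+$ the successor. Proposition 2 i), the inequality $W\le V_{I+N-1}$, (8) and (7) give

$$l(x,u)+h(W(x^+))\le\mathcal V_N(x)\le h(w)+c\big(\phi^{N-1}(w)+\phi^N(w)\big)\le h(w)+(1-\alpha)l(x,u).$$

Hence $h(W(x^+))\le h(W(x))-\alpha\,l(x,u)$. For $x\ne0$ this implies $W(x^+)<W(x)$, and for $x=0$ it implies $u=0$. So $\mathbb X_\beta$ is invariant.

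On $\mathbb X_\beta$ one has $(1-c)Q\le h\circ W\le W$, and $W\le\gamma Q$ near the origin. Thus $h\circ W$ is a Lyapunov function. Summation gives $\alpha J_N(x)\le h(w)\le(1-c\rho^{N-1})w$. Proposition 2 iii) and convexity give $w\le(1+\theta\phi^{I+N}(\beta)/\beta)V(x)$, which proves (12).

Finally, $h_N$ is strictly increasing near $\beta$ by (8). So $W(x)>\beta$ implies $\mathcal V_N(x)>h_N(\beta)=\beta-c\,\phi^N(\beta)$. ∎

### B. Proof of Proposition 3

The construction adapts the classical tightness example for greedy policies in discounted problems [13]. Its state constraint set is disconnected, which the setting permits.

Take numbers $w_0=\beta,w_1,\dots,w_L$ with $w_{k+1}\ge\phi(w_k)$. Choose distinct points $y_{k,j}$, $0\le k\le L$, $0\le j\le N$, on the unit circle around $(5,0)\in\mathbb R^2$. Let $\mathbb X$ consist of these points and the closed unit disc, and let $\mathbb U=[-1,1]$. On the disc, put $f=0$ and $Q=\|x\|^2$. At the other points, put

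$$f_a(y_{k,j})=y_{k,j+1},\quad Q(y_{k,j})=\psi(\phi^j(w_k))\quad(j<N),\qquad f_a(y_{k,N})=0,\quad Q(y_{k,N})=\phi^N(w_k).$$

Let $g_a(y_{k,0})=y_{k+1,0}-y_{k,1}$ for $k<L$, and $g_a=0$ elsewhere. At $y_{k,0}$ with $k<L$, the possible successors form a segment that misses the disc and meets the circle twice. So only $u=0$ and $u=1$ are admissible, and they lead to $y_{k,1}$ and $y_{k+1,0}$.

The zero input has cost $\phi^j(w_k)$ from $y_{k,j}$. It is optimal because $\psi(w_k)+R+w_{k+1}\ge w_k$. Thus Assumption 1 holds with $V_0=V$ and $\Omega=\mathbb X$.

Let $\hat V_0=V$, and let all errors vanish except the following:

- $\varepsilon_{I-2}=-cQ$ at the points $y_{k,N}$;
- $\varepsilon_{I-1}=+cQ$ at the points $y_{k,N}$;
- $\varepsilon_{I-1}=-cQ$ at the points $y_{k,N-1}$.

Then $\hat V(y_{k,N})=(1+c)\phi^N(w_k)$ and $\hat V(y_{k,N-1})\le(1-c)\phi^{N-1}(w_k)$. At $y_{k,0}$, compare the plan $(1,0,\dots,0)$ with all plans that start with $0$. The controller must choose $u=1$ if

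$$\psi(w_k)+R+w_{k+1}-c\,\phi^{N-1}(w_{k+1})<w_k+c\,\phi^N(w_k).\tag{16}$$

For i), use a single branch and let $u=1$ lead from $y_{0,0}$ back to itself, so that $w_1=w_0$. If $\alpha<0$, then (16) holds for small $R$, and $y_{0,0}$ is an equilibrium.

For ii), let $q^*=(\rho+c\rho^N)/(1-c\rho^{N-1})$, which lies in $(\rho,1)$. Take $w_k=q^k\beta$ with $\rho\le q<q^*$. Then (16) holds for all $k<L$ if $R$ is small. So $J_N/V\ge\gamma^{-1}\sum_{k<L}q^k$ at $y_{0,0}$. As $L\to\infty$ and $q\to q^*$, this tends to $1/(\gamma(1-q^*))$, which is the factor in (13). ∎

### C. Proof of Theorem 2

In this subsection, $K$ denotes constants that may change from line to line. They do not depend on $c$, $I$, the approximants, or the indices $j$ and $N$. By Assumption 3 and compactness, $\|x\|^2+\|u\|^2\le K\,l(x,u)$ on $\mathbb X\times\mathbb U$.

The first lemma is the discrete-time form of a classical fact [14].

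**Lemma 1.** *Near the origin, $V$ is $C^2$ with $\nabla^2V(0)=2P$. The minimum in $V=TV$ is attained there by a $C^1$ feedback $\kappa$ with $\kappa(0)=0$ and $\kappa'(0)=F$.*

*Proof.* Write $u(k)=Fx(k)+w(k)$. Since $\bar A$ is Schur stable, the implicit function theorem makes the state sequence in $\ell^2$ a $C^2$ function of small $(x,w)\in\mathbb R^n\times\ell^2$. The cost $\mathcal J(x,w)$ is then $C^2$. By completion of squares, its second-order Taylor polynomial at zero is $x^\top Px+\sum_kw(k)^\top Hw(k)$.

Hence $\mathcal J$ is locally strongly convex in $w$. Its minimizer $w_x$ is $C^1$ in $x$, with zero value and derivative at $x=0$. Small $(x,w)$ give admissible trajectories, and admissible trajectories of small cost have small $w$. Thus $V(x)=\mathcal J(x,w_x)$, and $\nabla V(x)=\nabla_x\mathcal J(x,w_x)$ is $C^1$. Take $\kappa(x)=Fx+w_x(0)$. ∎

Define

$$G(x,v):=f(x,\kappa(x)+v),\qquad D(x,v):=d(x,\kappa(x)+v),\qquad E_j:=\mathcal V_j-V,$$

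where $d(x,u):=l(x,u)+V(f(x,u))-V(x)$. Near the origin, $d$ is $C^2$, nonnegative, and zero on the graph of $\kappa$. So $\nabla d$ vanishes on that graph, and $\nabla^2d(0,0)$ annihilates the vectors $(x,Fx)$. Also $\nabla_u^2d(0,0)=2H$. Integrating $\nabla^2d$ in the direction $(0,v)$ gives, as $(x,v)\to0$,

$$D=v^\top Hv+o(\|v\|^2),\qquad\nabla_vD=2Hv+o(\|v\|),\qquad\nabla_xD=o(\|v\|).$$

Fix $r_0\in(\lambda,r)$ and a norm $|\cdot|$ on $\mathbb R^n$ in which $|\bar A|<r_0$. The same symbol denotes the Euclidean norm of inputs and the induced operator norms. There are $a_1,a_2>0$ such that, for every $\omega>0$,

$$a_1|v|^2\le D\le a_2|v|^2,\quad|\partial_vD|\le a_2|v|,\quad|\partial_xD|\le\omega|v|,\quad|\partial_xG|\le r_0,\quad|\partial_vG|\le a_2\tag{17}$$

on a small enough product $\mathcal Z$ of two balls around the origin. Set

$$a_3=a_2/a_1,\qquad b_0=(r^2-r_0^2)/2\le r-r_0,\qquad\omega=b_0/a_3.$$

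Shrink $\mathcal Z$ so that its moves are admissible and start and end in $\{V<\delta/\gamma\}$. On $\mathcal Z$,

$$E_{j+1}(x)\le D(x,v)+E_j(G(x,v)),\tag{18}$$

with equality if $\kappa(x)+v$ is a minimizer of $(T\mathcal V_j)(x)$.

**Lemma 2.** *There are a ball $\mathcal N=\{|x|\le\tau\}$ and an index $j_1$ such that, for $j\ge j_1$ and $x,y\in\mathcal N$,*

$$|E_j(x)|\le K\eta\,r^{2j}|x|^2,\qquad|E_j(x)-E_j(y)|\le K\sqrt\eta\,r^{2j}\max\{|x|,|y|\}\,|x-y|.\tag{19}$$

*Every minimizer $\kappa(x)+v$ of $(T\mathcal V_j)(x)$ satisfies $(x,v)\in\mathcal Z$, $|G(x,v)|\le r|x|$ and $|v|\le K\sqrt\eta\,r^{2j}|x|$.*

*Proof.* The radius $\tau$ is chosen small first, and then an index $j_0$ is chosen large. Since $\eta_j\le2\gamma\rho^j$, neither choice depends on the training. Write $\bar m=\max\{|x|,|y|\}$, and let $L_j\in[0,\infty]$ be the least constant with $|E_j(x)-E_j(y)|\le L_j\bar m|x-y|$ on $\mathcal N$.

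*Step 1: localization.* Let $j\ge j_0$, with $\eta_j\le1/2$. For a minimizer $u=\kappa(x)+v$ with successor $x^+$, (10) gives

$$l(x,u)+\tfrac12\min\{V(x^+),\delta\}\le\tfrac32V(x).$$

For small $\tau$ this forces $|u|+|x^+|\le K|x|$, and hence $(x,v)\in\mathcal Z$. Equality in (18) and (10) yield $D(x,v)\le K\eta_j|x|^2$. Thus $|v|\le K\sqrt{\eta_j}\,|x|$. For large $j_0$ it follows that $|x^+|\le r_0|x|+a_2|v|\le r|x|$.

Moreover, $E_j(x^+)\le E_{j+1}(x)\le E_j(G(x,0))$. So the supremum of $|E_j(x)|/|x|^2$ over $\mathcal N\setminus\{0\}$ contracts by $r^2$ at each step. With (10) at $j_0$, this proves the first bound in (19).

*Step 2: controllability gives a Lipschitz bound.* The claim is that $L_{j+n}\le K\sqrt{\eta_j}$ for $j\ge j_0$, with $K$ independent of $j_0$. For pairs with $|x-y|\ge\sqrt{\eta_j}\,\bar m$, the required estimate follows from (10). So let $|x-y|<\sqrt{\eta_j}\,\bar m$.

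Follow minimizers for $n$ steps from $x$. By Step 1, this gives states $x_k\in\mathcal N$ and deviations $|v_k|\le K\sqrt{\eta_j}\,\bar m$ with

$$E_{j+n}(x)=\sum_{k<n}D(x_k,v_k)+E_j(x_n).$$

The endpoint $x_n=\Gamma(x,\mathbf v)$ is a $C^1$ function of $x$ and $\mathbf v=(v_0,\dots,v_{n-1})$. Since $(\bar A,B)$ is controllable, $\partial_{\mathbf v}\Gamma(0,0)$ has a right inverse $Z$. For small $\tau$, the implicit function theorem solves $\Gamma(y,\mathbf v+Zz)=\Gamma(x,\mathbf v)$ for a $C^1$ function $z(x,y,\mathbf v)$ that vanishes when $y=x$.

This gives a trajectory $(y_k,v_k')$ in $\mathcal Z$, starting at $y$, with

$$y_n=x_n,\qquad|y_k-x_k|+|v_k'-v_k|\le K|x-y|.$$

In particular $|v_k'|\le K\sqrt{\eta_j}\,\bar m$. Apply (18) along this trajectory. The terms $E_j(x_n)$ cancel, so no regularity of $E_j$ is needed, and (17) gives

$$E_{j+n}(y)-E_{j+n}(x)\le\sum_{k<n}\big(D(y_k,v_k')-D(x_k,v_k)\big)\le K\sqrt{\eta_j}\,\bar m|x-y|.$$

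Exchanging $x$ and $y$ proves the claim. Increase $j_0$ so that $a_2a_3L_{j_1}\le b_0$ for $j_1:=j_0+n$.

*Step 3: the Lipschitz bound contracts.* Suppose $j\ge j_1$ and $a_2a_3L_j\le b_0$. Let $v$ be minimizing at $x$. Comparison with $v=0$ gives

$$a_1|v|^2\le E_j(G(x,0))-E_j(G(x,v))\le L_j|x|\,a_2|v|,$$

so $|v|\le a_3L_j|x|$. Both $G(x,v)$ and $G(y,v)$ therefore have norm at most $(r_0+b_0)\bar m$, and lie in $\mathcal N$. Using the same $v$ at $y$ in (18),

$$E_{j+1}(y)-E_{j+1}(x)\le\big(\omega a_3+r_0(r_0+b_0)\big)L_j\bar m|x-y|\le r^2L_j\bar m|x-y|.$$

Hence $L_{j+1}\le r^2L_j$. By induction, $L_j\le K\sqrt\eta\,r^{2j}$, which proves the remaining assertions. ∎

*Proof of i).* Let $N>j_1$ and $x\in\mathcal N$. By Lemma 2, the closed loop satisfies $|x(k)|\le r^k|x|$ and $|v(k)|\le K\sqrt\eta\,r^{2N}|x(k)|$. Telescoping gives

$$J_N(x)-V(x)=\sum_kD(x(k),v(k))\le K\eta\,r^{4N}|x|^2\le K\eta\,r^{4N}V(x).$$

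*Proof of ii) and iii).* Choose $s\in(0,1]$ with $\{V\le2s\}\subset\mathcal N$, and $M\ge1$ with $\phi^M(\beta)\le s$. By i), it suffices to treat $2s<V(x)\le\beta$. For such $x$ it is enough to bound the difference $J_N(x)-V(x)$.

For an admissible $M$-step sequence from $x$, denote its accumulated stage cost by $S$, its endpoint by $y$, and its excess by $\Delta:=S+V(y)-V(x)$. If $\Delta<\infty$, it is the sum of the nonnegative terms $d_k=d(x(k),u(k))$. By (7), $V(x(k+1))\le\phi(V(x(k)))+d_k$. Hence $V(y)\le s+\Delta$, so $\Delta\le s$ implies $y\in\mathcal N$.

Let $\mathbf u^0$ consist of the first $M$ inputs of an optimal sequence. For $1\le k\le M$, let $\mathbf u^k$ consist of the closed-loop inputs before time $k-1$, followed by the first $M-k+1$ inputs of the plan computed at time $k-1$. Denote the associated quantities by $S_k,y_k,\Delta_k$. Then $\Delta_0=0$, and $\mathbf u^M$ is the closed-loop input.

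The sequences $\mathbf u^{k-1}$ and $\mathbf u^k$ agree before time $k-1$. With $j=N-M+k-1$, optimality of the plan at that time gives

$$S_k+\mathcal V_j(y_k)\le S_{k-1}+\mathcal V_j(y_{k-1}).\tag{20}$$

By (19), $N_0$ can be chosen such that every $j\ge N_0-M$ satisfies $j\ge j_1$ and

$$\sup_{\mathcal N}|E_j|+\phi^j(\beta+2)\le\min\{s/M,\delta\}.$$

Suppose $\Delta_{k-1}\le(k-1)s/M$. Then $y_{k-1}\in\mathcal N$, so the right-hand side of (20) is finite and the plan at time $k-1$ exists. By (9),

$$S_k+\min\{V(y_k),\beta+2\}\le V(x)+ks/M\le\beta+1.$$

The minimum must equal $V(y_k)$, so $\Delta_k\le ks/M$. By induction, all $y_k$ lie in $\mathcal N$, and (20) becomes

$$\Delta_k-\Delta_{k-1}\le E_j(y_{k-1})-E_j(y_k).$$

The first bound in (19) now gives $\Delta_M\le K\eta\,r^{2N}$.

If $x$ is regular, extend each $\mathbf u^k$ optimally and apply (15). This gives $\|y_k-x^*(M)\|\le\sqrt{C_M\Delta_k}$. The second bound in (19) then yields

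$$\Delta_k-\Delta_{k-1}\le\Lambda\big(\sqrt{\Delta_k}+\sqrt{\Delta_{k-1}}\big),\qquad\Lambda:=K\sqrt{C_M\eta}\;r^{2N}.$$

Hence $\sqrt{\Delta_k}\le\sqrt{\Delta_{k-1}}+\Lambda$, and $\Delta_M\le M^2\Lambda^2$. Both assertions follow from i) and the identity

$$J_N(x)-V(x)=\Delta_M+J_N(y_M)-V(y_M).$$

*Proof of iv).* For any continuous $\chi:\mathbb X\to[0,1]$, the terminal cost $\hat V=V+c\chi Q$ results from $\hat V_0=V_0=V$ with an error only in the last update. Below, $k_1,k_2,k_3>0$ depend only on $(A,B,Q_0,R)$.

Consider the linear system $\xi_{k+1}=\bar A\xi_k+Bv_k$ with energy $\mathcal E(\mathbf v)=\sum_{k<N}v_k^\top Hv_k$. Choose a unit vector $\xi_0$ with $a:=\|\bar A^N\xi_0\|\ge\lambda^N$. Stability of $\bar A$ gives $\|\xi_N-\bar A^N\xi_0\|^2\le K\mathcal E(\mathbf v)$. Since $c<1$, it follows that

$$\mathcal E(\mathbf v)+c\,\xi_N^\top Q_0\xi_N\ge k_1ca^2\quad\text{for all }\mathbf v.\tag{21}$$

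By controllability, $\mathrm{Id}=\sum_{i<n}\bar A^iBZ_i$ for some matrices $Z_i$. Multiplying by $\bar A^{N-1}$ shows that $\lambda^{N-1}\le\|\bar A^{N-1}\|\le K\|\bar A^{N-1}B\|$. So some unit vector $p$ has $\|B^\top(\bar A^\top)^{N-1}p\|\ge k_2\lambda^N$. Put

$$\bar v_k:=k_3\sqrt c\;a\,H^{-1}B^\top(\bar A^\top)^{N-1-k}p.$$

Since $\bar A$ is stable, $k_3$ can be chosen such that $\mathcal E(\bar{\mathbf v})\le k_1ca^2/2$ for all $N$. By the Lagrange condition, $\bar{\mathbf v}$ is the unique sequence of least energy that reaches its endpoint.

For small $s>0$, let $y_s$ be the endpoint of the $G$-trajectory from $s\xi_0$ under $s\bar{\mathbf v}$. Take $\chi(y)=\min\{1,\|y-y_s\|/s^2\}$. For plans near the origin, the objective in (3) equals

$$V(s\xi_0)+\sum_{k<N}D(x_k,v_k)+c\chi(x_N)Q(x_N).$$

The plan $s\bar{\mathbf v}$ achieves $V(s\xi_0)+s^2\mathcal E(\bar{\mathbf v})+o(s^2)$. Any optimal plan $\mathbf v^s$ therefore has states and inputs of size $O(s)$.

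Let $\mathbf v$ be the limit of $\mathbf v^s/s$ along a sequence $s\to0$. If $\chi(x_N)=1$ infinitely often, then $\mathcal E(\mathbf v)+c\,\xi_N^\top Q_0\xi_N\le\mathcal E(\bar{\mathbf v})$, contradicting (21). So eventually $\|x_N-y_s\|<s^2$. Then $\mathbf v$ has the same linear endpoint as $\bar{\mathbf v}$ and no greater energy, whence $\mathbf v=\bar{\mathbf v}$.

Consequently, for all small $s$,

$$J_N(s\xi_0)-V(s\xi_0)\ge D(s\xi_0,v_0^s)\ge\tfrac12s^2\,\bar v_0^\top H\bar v_0\ge K^{-1}c\,\lambda^{4N}s^2.$$

Since $V(s\xi_0)\le Ks^2$, this proves iv). ∎

### D. Proof of Proposition 4

*i)* The midpoint of an admissible $u$ and an optimal $u^*$ is admissible and has cost at least $V(x)$. Convexity then gives

$$\sum_k(u(k)-u^*(k))^\top R\,(u(k)-u^*(k))\le2\big(J(x,u)-V(x)\big).$$

Since $x(M)-x^*(M)$ is a fixed linear function of the first $M$ input differences, (15) follows.

*ii)* The idea of propagating second-order information from the initial state along an optimal trajectory is known in continuous time [15]. Here constants may depend on the initial state and on $M$.

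*Semiconcavity.* Fix $x\in\mathcal O$. Take any $M$ so large that $\{V\le\phi^M(V(x))\}$ lies in an open set on which $V$ is $C^2$. By (7), all optimal trajectories from $x$ are in that set at time $M$.

For an initial state $y$ and $\mathbf u\in\mathbb U^M$, let $\mathcal F(y,\mathbf u)=\sum_{k<M}l(x_k,u_k)+V(x_M)$, with value $\infty$ if $\mathbf u$ is inadmissible. This function is lsc, and $V(y)=\min_{\mathbf u}\mathcal F(y,\mathbf u)$. Let $\mathcal A$ be the compact set of minimizers at $x$.

Since $x\in\mathcal O$, there is $\epsilon>0$ such that $\mathcal F$ is finite and $C^2$, with bounded derivatives, for $\|y-x\|\le2\epsilon$ and $\operatorname{dist}(\mathbf u,\mathcal A)\le2\epsilon$. In particular, $V$ is upper semicontinuous at $x$. By compactness and lower semicontinuity of $\mathcal F$, there is $\epsilon'\in(0,\epsilon)$ such that

$$\|y-x\|\le\epsilon',\quad\mathcal F(y,\mathbf u)\le V(y)+\epsilon'\quad\Longrightarrow\quad\operatorname{dist}(\mathbf u,\mathcal A)\le\epsilon.$$

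Near $x$, the function $V$ is thus a minimum of functions with uniformly bounded Hessians, and hence semiconcave.

By Alexandrov's theorem [16], a convex function on an open convex set has a second-order expansion almost everywhere. Countably many of the above neighborhoods cover $\mathcal O$. So for almost every $x\in\mathcal O$ there are $p$ and $K$ with

$$V(x+z)\ge V(x)+p^\top z-K\|z\|^2\quad\text{for small }z.\tag{22}$$

It remains to show that every such $x$ is regular.

*Approximate optimality conditions.* Let $\Delta:=\mathcal F(x,\mathbf u)-V(x)\le\epsilon'$. Define costates by

$$p_M=\nabla V(x_M),\qquad p_k=\nabla Q(x_k)+\partial_xf(x_k,u_k)^\top p_{k+1}.$$

They are uniformly bounded, $\nabla_y\mathcal F=p_0$, and $\nabla_{u_k}\mathcal F=2Ru_k+g_a(x_k)^\top p_{k+1}$. By (22), for small $z$,

$$0\le\mathcal F(x+z,\mathbf u)-V(x+z)\le\Delta+(p_0-p)^\top z+K\|z\|^2.$$

Taking $z=-t(p_0-p)$ with a small fixed $t>0$ gives $\|p_0-p\|\le K\sqrt\Delta$.

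Next let $\tilde u_k=\nu(x_k,p_{k+1})$. The variational inequality for $\nu$ gives

$$\nabla_{u_k}\mathcal F^\top(\tilde u_k-u_k)\le-2(\tilde u_k-u_k)^\top R\,(\tilde u_k-u_k).$$

For a small fixed $t>0$, the sequence $\mathbf u+t(\tilde{\mathbf u}-\mathbf u)$ lies in $\mathbb U^M$ within distance $2\epsilon$ of $\mathcal A$. Its cost is at least $V(x)$. Taylor's formula therefore gives $\|u_k-\tilde u_k\|\le K\sqrt\Delta$. In particular,

$$\|\Theta(x_k,p_{k+1})-p_k+\nabla Q(x_k)\|\le K\sqrt\Delta.$$

*Forward propagation.* Mark by a star the quantities of a fixed optimal trajectory, for which these estimates hold with $\Delta=0$. Let $e_k=\|x_k-x_k^*\|+\|p_k-p_k^*\|$, so that $e_0\le K\sqrt\Delta$.

The map $\nu$ is the projection of $-\frac12R^{-1}g_a(x)^\top p$ onto $\mathbb U$ in the $R$-norm. Hence $\nu$ and $\Theta$ are Lipschitz for bounded $p$. Assumption 4 gives $\|p_{k+1}-p_{k+1}^*\|\le K(e_k+\sqrt\Delta)$. The same bound follows for $u_k-u_k^*$, and then for $x_{k+1}-x_{k+1}^*$. By induction,

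$$\|x_k-x_k^*\|^2\le K\Delta\quad\text{for }k\le M.$$

For $\Delta>\epsilon'$ this estimate holds because $\mathbb X$ is bounded. Finally, $\Delta\le J(x,u)-V(x)$ for every admissible continuation $u$ of $\mathbf u$. As $M$ can be arbitrarily large, (15) follows. ∎

### E. Proof of Proposition 5

Both examples use $\mathbb U=[-1,1]$, $R=1$, $\Omega=\mathbb X$, $V_0=V$ and $\hat V=V+c\chi Q$, as in the proof of Theorem 2 iv).

*i)* Let $\mathbb X=[-1,1]\cup[2,3]\cup\{10,11\}$ and $\chi\equiv1$. On $[-1,1]$, put $f=(x+u)/2$ and $Q=x^2$. The linear quadratic regulator is admissible there, so $V=Px^2$, and $\lambda>0$. On $[2,3]$, put $f=10+xu$ and $Q=1$. Finally, let

$$f(10,u)=1,\quad Q(10)=1,\qquad f(11,u)=0,\quad Q(11)=1+P-\tfrac4{25}.$$

The ratio $V/Q$ is bounded, so Assumptions 1–3 hold.

From $x\in[2,3]$, the only admissible successors are $10$ and $11$. The true cost through $11$ exceeds that through $10$ by $x^{-2}-4/25$. Problem (3) evaluates the route through $11$ exactly and overestimates the other by $E_{N-2}(1)$. This quantity tends to zero, and it is at least $k_1c\lambda^{2N}$ by (21).

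For large $N$, choose $x\in[2,3]$ with $x^{-2}-4/25=E_{N-2}(1)/2$. The controller moves to $11$ and loses at least $k_1c\lambda^{2N}/2$. Since $V$ is bounded, the claim follows.

*ii)* Fix $\lambda\in(0,1)$, and let $\mathbb X=[-1,1]^3$, $Q=\|x\|^2$ and

$$f(x,u)=(0,\ \lambda x_2,\ \lambda x_3+x_1u).$$

The linearization has $B=0$ and spectral radius $\lambda$, so it is stabilizable. The zero input shows that $V\le Q/(1-\lambda^2)$.

From $(s,s,0)$ with $0<s\le1$, only the first input $u$ affects the state. It causes the loss $bu^2$, where $b=1+s^2/(1-\lambda^2)$, and the terminal state is $(0,\lambda^Ns,\lambda^{N-1}su)$.

Choose $\bar u>0$ with $b\bar u^2=c\lambda^{2N}s^2/2$. Let $\chi$ vanish at the terminal state for $\bar u$, and equal one at those for $|u|\le\bar u/2$. Plans with $|u|\le\bar u/2$ have objective at least $V+c\lambda^{2N}s^2$, so they are worse than the plan $(\bar u,0,\dots,0)$. The applied input therefore has $|u|>\bar u/2$ and loses at least $c\lambda^{2N}s^2/8$, while $V\le2s^2/(1-\lambda^2)$. ∎
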